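\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\geepers}{\textsc{geepers}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{ass}{Assumption}

\begin{document}

\title{The Price of Moderators: Minimax Limits for Principal Stratification using Principal Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under one-way noncompliance, principal effects can be estimated by regressing outcomes on principal scores. This approach is biased if covariates moderate the treatment effect, and it becomes very noisy if the moderators are modeled. In this paper, we determine how much any method can improve on it. We assume continuous covariates, a logistic principal score with slope of size $\alpha$, outcome means that are polynomials of degree $k$, and bounded moments. With $n$ subjects per arm and moderation of size at most $M$, the minimax root mean squared error has order
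\[
\min\bigl\{1,\ (n^{-1/2}+M)/\alpha,\ n^{-1/2}\alpha^{-(2k+1)}\bigr\}.
\]
We also find the minimax rate under a normal mixture with equal variances, and show that it is attained by using only constant variance and zero skewness. For normal covariates, at populations with normal errors, principal ignorability and constant effects, we compute the leading term of the efficiency bound as $\alpha\to0$: passing from constant to linear outcome means multiplies it by $24/\alpha^4$. Finally, for normal covariates, fixed $\alpha$, and unrestricted moderation and error distributions, the largest degree that permits uniformly consistent estimation is asymptotic to $\log n/(2\log\log n)$.
\end{abstract}

\section{Introduction}

When students in a randomized trial are offered a new form of help, some use it and some do not, and the offer may affect both groups. Principal stratification \citep{frangakis} defines an effect for each group by classifying students according to what they would do if they received the offer. Estimating these principal effects is hard because the two groups cannot be told apart in the control arm.

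Researchers have addressed this problem with the exclusion restriction \citep{air}, with parametric mixture models \citep{imbens}, and with principal ignorability \citep{dingLu}. A fourth approach uses covariates that predict stratum membership and restricts how they enter the outcome model \citep{jo,ding2011,jiangDing}. \citet{sales} turned this approach into a simple estimator, \geepers, which substitutes an estimated principal score for the missing stratum indicator in a least squares regression.

Their study raises a natural question. In their simulations, \geepers{} was badly biased when a covariate moderated the treatment effect. They gave a consistent estimator that includes the relevant interactions, but reported from preliminary simulations that its standard errors appeared prohibitive, and they suggested regularization as a possible remedy. They also found that a correctly specified normal mixture was more precise than \geepers, particularly with weakly predictive covariates. Are these shortcomings of particular estimators, or does the experiment contain too little information?

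Existing theory does not settle the question. \citet{jiangDing} give conditions for identification. \citet{kurbucz} gives the asymptotic variance of an estimator of a constant latent-group effect based on a calibrated score, without uniformity as the score becomes uninformative. For normal mixtures without covariates, \citet{ho} obtain the rate $n^{-1/6}$ with unequal weights and a common unknown variance, and \citet{manole} treat unequal variances. The closest analysis we know is that of \citet{song}, who combines the curvature of a regression function with a third cumulant to find the worst-case rate for linear slopes in a normal sample-selection model. That paper leaves open the sharp rate at each strength of the selection index. Our use of third moments follows \citet{ho} and \citet{song}.

We answer the question for logistic principal scores and polynomial outcome means, with three sets of results. First, we find the distribution-free minimax rate jointly in the sample size, the strength of the covariates, and the amount of moderation. The hardest cases come from Pad\'e approximants of the exponential function. No regularization scheme improves the order of the worst-case error over the best of three simple choices: ignoring the moderators, modeling all of them, or ignoring the data. Second, we find the corresponding rate for normal mixtures with equal variances, which shows exactly when normality improves the rate. Third, for normal covariates we obtain exact constants, both for the efficiency bound with weak covariates and for the largest usable polynomial degree.

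Section~\ref{sec:background} describes the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:design} evaluates one of the bounds in a version of the simulation design of \citet{sales}, and Section~\ref{sec:discussion} discusses the scope of the results. All proofs are in the appendix.

\section{Background}\label{sec:background}

Each subject has covariates $x\in\mathbb{R}^d$, potential outcomes $Y_T$ and $Y_C$, and an indicator $S\in\{0,1\}$ of whether they would use the intervention if assigned to treatment. Control subjects cannot use it. The experiment has $n\ge2$ independent subjects in each arm, all drawn from the same population. We observe $(x,S,Y_T)$ in the treatment arm and $(x,Y_C)$ in the control arm. The principal effects are $\tau^s=\EE[Y_T-Y_C\mid S=s]$ for $s=0,1$.

Let $K=[-1,1]^d$, and let $\Pi_k$ be the polynomials in $x$ of total degree at most $k$. We write $\|f\|=\sup_K|f|$, $\|\cdot\|_j$ for the $L^j$ norm in the population, $|\cdot|$ for the Euclidean norm, and $\expit$ for the inverse of the logit function.

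\subsection{Principal Scores and Outcome Models}

\begin{ass}[Continuous Covariates]\label{ass:x}
The covariates have a fixed distribution $F$ with finite moments of all orders. On $K$, $F$ is at least $c_0>0$ times Lebesgue measure.
\end{ass}

\begin{ass}[Logistic Principal Scores]\label{ass:e}
The principal score is $e(x)=\Pr(S=1\mid x)=\expit(a+\beta'x)$, where
\[
\alpha/2\le|\beta|\le\alpha\quad\text{and}\quad\omega/2\le|a|+|\beta|\le\omega .
\]
\end{ass}

Here $0<\alpha\le\omega\le B$ for a fixed $B$. The number $\alpha$ measures how well the covariates predict $S$. The number $\omega$ measures how far the scores are from $1/2$, and it will matter only when the errors are restricted.

\begin{ass}[Polynomial Outcome Means]\label{ass:y}
For $z\in\{T,C\}$ and $s\in\{0,1\}$, the function $m_z^s(x)=\EE[Y_z\mid x,S=s]$ belongs to $\Pi_k$, and $\EE[Y_z^6]\le1$. The conditional effects $\theta^s=m_T^s-m_C^s$ satisfy $\|\theta^s-\theta^s(0)\|\le M$, where $M\in[0,\infty]$.
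\end{ass}

The assumption behind \geepers{} implies $M=0$. The case $M=\infty$ is the interaction model in Proposition 3 of \citet{sales}, with monomials as regressors. Their \emph{interaction estimator} regresses the outcome in each arm on these monomials and their products with $S$, replacing $S$ by the fitted score in the control arm. It then averages the fitted $\theta^s$ over treated subjects with $S=s$.

Let $\PP$ be the class of populations that satisfy Assumptions~\ref{ass:x}--\ref{ass:y}. We also consider two subclasses, $\PP_N\subset\PP_U\subset\PP$. In the \emph{unskewed} class $\PP_U$, the error $Y_C-m_C^S(x)$ has constant variance and zero third moment given $(x,S)$. In the \emph{normal} class $\PP_N$, the errors in both arms are normal given $(x,S)$, with unknown variances that depend only on the arm. This is the error model of the mixture estimator in the simulations of \citet{sales}.

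\subsection{Minimax Risk}

Fix $s\in\{0,1\}$. The minimax risk over a class $\mathcal{Q}$ is
\[
R(\mathcal{Q})=\inf_{\hat\tau}\ \sup_{P\in\mathcal{Q}}\ \bigl\{\EE_P(\hat\tau-\tau^s)^2\bigr\}^{1/2},
\]
where the infimum runs over all estimators, including Bayesian and regularized ones. Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $F$, $k$ and $B$. In particular, they do not depend on $n$, $\alpha$, $\omega$ or $M$.

\section{The Price of Moderators}\label{sec:main}

\subsection{Building Intuition: Two Populations with Opposite Effects}

We start with an example in which the only interaction is a linear one between the covariates and treatment assignment. Let $a=0$ and $t=\beta'x$, and let $L_1,L_2$ be standard logistic variables, independent of each other and of $(x,S)$. In the first population,
\begin{equation}\label{eq:example}
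Y_C=-t/2+\begin{cases}\max(L_1,L_2)&S=1\\ \min(L_1,L_2)&S=0.\end{cases}
\end{equation}
In the second population, $Y_C$ is the negative of \eqref{eq:example}. In both, $Y_T$ is an independent standard logistic variable. The two populations have opposite principal effects. Their errors are independent of $x$ within strata and have the same variance in the two strata.

\begin{prop}\label{prop:example}
The Kullback--Leibler divergence between the distributions of the whole dataset in these two populations is at most $n\EE[t^6]/216$. If $t\sim N(0,0.18)$ and $n=500$, then $|\tau^1|$ exceeds half of the standard deviation of $Y_C$, yet every procedure gets the sign of $\tau^1$ wrong with probability at least $0.34$ in one of the two populations.
\end{prop}

The sixth power appears because a moderator can absorb the linear part of the principal score, leaving only its cubic part to identify the effects. A similar cancellation is available for every degree and every intercept. For a pair $h=(h_0,h_1)\in\Pi_k^2$, define
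\[
r_h=(1-e)h_0+eh_1 .
\]
Adding $h_s$ to $m_C^s$ changes $\tau^s$ by $-\EE[h_s\mid S=s]$, while the regression that we can observe, $m_C(x)=\EE[Y_C\mid x]$, changes only by $r_h$. Write $p=\expit(a)$ and $q=1-p$, and let
\[
A_k(t)=\sum_{j=0}^k\frac{(2k-j)!\,k!}{(2k)!\,(k-j)!}\,\frac{t^j}{j!},
\qquad
\lambda_k=\Bigl\{\tbinom{2k}{k}(2k+1)!\Bigr\}^{-1}.
\]
The ratio $A_k(t)/A_k(-t)$ is the classical diagonal Pad\'e approximant of $\exp(t)$ \citep{baker}.

\begin{lemma}\label{lem:pade}
Let $t=\beta'x$. The Pad\'e pair $h_0=-pA_k(t)$, $h_1=qA_k(-t)$ satisfies $|r_h|\le\lambda_k|t|^{2k+1}$.
\end{lemma}

\subsection{Minimax Rates without Distributional Assumptions}

The cancellation in Lemma~\ref{lem:pade} turns out to be the worst possible.

\begin{prop}\label{prop:free}
Under Assumptions~\ref{ass:x}--\ref{ass:y},
\begin{equation}\label{eq:rho}
R(\PP)\ \asymp\ \rho:=\min\left\{1,\ \frac{n^{-1/2}+M}{\alpha},\ \frac{n^{-1/2}}{\alpha^{2k+1}}\right\}.
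\end{equation}
The lower bound holds even if $F$ and the principal score are known. Moreover, there is a population $P_0\in\PP$, in which $Y_T=Y_C$ and $Y_C$ is independent of $S$ given $x$, such that every confidence interval with 95\% coverage over $\PP$ has expected length at least $c\rho$ under $P_0$.
\end{prop}

Without moderation, uniformly consistent estimation is possible exactly when $n\alpha^2\to\infty$. With unrestricted linear moderation, it is possible exactly when $n\alpha^6\to\infty$. With unrestricted quadratic moderation, the condition is $n\alpha^{10}\to\infty$.

Each term in \eqref{eq:rho} belongs to a simple estimator. The first reports zero. The second fits constant effects within strata, as \geepers{} does. The third fits all of the interactions. Partial shrinkage of the interactions can therefore improve on the best of the three by at most a constant factor in worst-case error.

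The last statement of the proposition shows that choosing the amount of shrinkage from the data cannot give shorter valid intervals, beyond a constant factor, even at a population where the treatment has no effect on anyone. Limits of this kind on adaptive intervals are familiar from \citet{low} and \citet{armstrong}.

\subsection{What Normality Adds}

A parametric mixture model uses the shape of the outcome distribution as well as its mean. The next result gives the value of that information.

\begin{prop}\label{prop:normal}
Under Assumptions~\ref{ass:x}--\ref{ass:y},
\[
R(\PP_N)\ \asymp\ R(\PP_U)\ \asymp\ \min\bigl\{\rho,\ (n\omega^2)^{-1/6}\bigr\}.
\]
\end{prop}

Thus, up to constants, an analyst who assumes constant variance and zero skewness gains everything that normality can offer.

Suppose first that $M=0$. If the strata are nearly balanced, so that $\omega\asymp\alpha$, normality never improves the rate. If they are unbalanced, so that $\omega\asymp1$, it improves the rate exactly when $\alpha\ll n^{-1/3}$.

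Moderation makes normality more valuable. With nearly balanced strata, $k=1$ and $M=\infty$, it improves the rate exactly when $n^{-1/2}\ll\alpha\ll n^{-1/8}$. This gain depends on the shape of the errors: those in Proposition~\ref{prop:example} have constant variance, but they are skewed.

\subsection{Exact Constants for Normal Covariates}

Let $\bar e=\Pr(S=1)$, and define
\[
V_k=\sup_{h\in\Pi_k^2,\ h\ne0}\ \frac{(\EE[h_1\mid S=1])^2}{\EE[r_h^2]} .
\]

\begin{prop}\label{prop:constant}
Let $x\sim N(0,I_d)$ and $e=\expit(a+\beta'x)$, with $|\beta|=\alpha>0$.
\begin{enumerate}
\item[(a)] Consider the model with normal errors and unrestricted means in $\Pi_k$, at a population where $m_C^0=m_C^1$, $\theta^1$ is constant, and both error variances equal $\sigma^2>0$. For every regular estimator, the asymptotic variance of $\sqrt n(\hat\tau-\tau^1)$ is at least $\sigma^2(V_k+1/\bar e)$. The interaction estimator has exactly this asymptotic variance.
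\item[(b)] As $\alpha\to0$ with $a$ and $k$ fixed,
\[
V_k\sim\binom{2k}{k}^2\,\frac{(2k+1)!}{p^2\,\alpha^{4k+2}} .
\]
\item[(c)] If $a=0$ and $\alpha\le2$, then $V_1\ge96\,(1-\alpha^2/4)^2/\alpha^6$.
\end{enumerate}
\end{prop}

For $k=0,1,2,3$, the leading terms of $p^2V_k$ are
\[
\alpha^{-2},\qquad 24\,\alpha^{-6},\qquad 4320\,\alpha^{-10},\qquad 2{,}016{,}000\,\alpha^{-14}.
\]
At the populations in part (a), the large standard errors of the interaction estimator cannot be reduced asymptotically by any regular estimator, even one that uses the normal likelihood.

The factorial growth of these constants suggests that the outcome model cannot be made very flexible, even when the covariates are not weak. Our last result locates the limit.

\begin{prop}\label{prop:degree}
In Assumptions~\ref{ass:x}--\ref{ass:y}, let $F=N(0,I_d)$ and $M=\infty$. Fix $\alpha$, $\omega$ and $\gamma\in(0,1)$, and let $k$ depend on $n$. Put
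\[
k_n^*=\frac{\log n}{2\log\log n}.
\]
If $k\le(1-\gamma)k_n^*$, then $R(\PP)\to0$. If $k\ge(1+\gamma)k_n^*$, then $\liminf_n R(\PP)>0$.
\end{prop}

\section{Application: the Simulation Design of Sales et al.}\label{sec:design}

In the simulations of \citet{sales}, the logit of the principal score is $\alpha_{\rm sim}(x_1-x_2+x_3)$, where $x_1$ and $x_2$ are observed standard normal covariates and $x_3$ is unobserved. We take their design with normal errors and no interactions, and remove $x_3$ from the score so that the logistic model is exact. Proposition~\ref{prop:constant} then applies with $a=0$, $\alpha^2=2\alpha_{\rm sim}^2$ and $\sigma^2=2/3$.

Table~\ref{tab:bounds} shows the resulting bounds. They are computed from parts (a) and (c), without simulation. For comparison, \citet{sales} report root mean squared errors of 0.28 and 0.18 for \geepers{} at these two values of $\alpha_{\rm sim}$, with $n=500$, in their original design.

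\begin{table}[ht]
\centering
\caption{Lower bounds for regular estimators of $\tau^1$ that allow linear moderation. Standard errors (SEs) are asymptotic, and sample sizes are per arm.}\label{tab:bounds}
\begin{tabular}{crrr}
\toprule
$\alpha_{\rm sim}$ & $V_1$ & SE at $n=500$ & $n$ needed for an SE of 0.1\\
\midrule
0.3 & 15,012 & 4.47 & 1,000,000\\
0.5 & 588 & 0.88 & 39,200\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

With weak covariates, the precision of \geepers{} comes from its assumption that effects are not moderated, and the experiment contains little information that could replace that assumption. A researcher who doubts it needs another source of information, such as a substantive bound on $M$, a restriction on the errors, or more predictive covariates. The last of these is especially valuable. For small $\alpha$ and unrestricted linear moderation, doubling $\alpha$ is worth a 64-fold increase in sample size.

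Our results have several limitations. Propositions~\ref{prop:free} and~\ref{prop:normal} determine rates and not constants, so they leave room for useful constant-factor gains from regularization or from a normal likelihood. The estimators in our upper bounds use sample splitting and constraints, and are meant to show that the lower bounds are sharp. We have not determined the rate for normal mixtures whose variances differ between strata, although it must lie between the rates in Propositions~\ref{prop:free} and~\ref{prop:normal}. Nonparametric principal scores and two-way noncompliance are also left open.

\appendix
\section{Appendix: Proofs and Calculations}

We use the following standard facts \citep[ch.~2]{tsybakov}. The squared Hellinger distance $H^2=\int(\sqrt f-\sqrt g)^2$ is subadditive over independent observations. It is related to total variation and Kullback--Leibler divergence by $\mathrm{TV}^2\le H^2\le\mathrm{KL}$, and also $\mathrm{TV}^2\le\mathrm{KL}/2$. Any test between two distributions errs with probability at least $(1-\mathrm{TV})/2$ under one of them.

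We write $\He_j$ for the Hermite polynomials. For independent standard normal $u$ and $\xi$, they are orthogonal and satisfy
\[
\EE[\He_j(u)^2]=j!,\qquad \He_j(u)=\EE_\xi(u+i\xi)^j,\qquad \EE[\He_j(u)\exp(\zeta u)]=\zeta^j\exp(\zeta^2/2).
\]

\subsection{Proof for Proposition~\ref{prop:example}}

The treatment arm has the same distribution in the two populations. The maximum and minimum of $L_1,L_2$ have densities $\{1\pm\tanh(v/2)\}/\{4\cosh^2(v/2)\}$, and $2e-1=\tanh(t/2)$. With $v=y+t/2$, the density of \eqref{eq:example} given $x$ is therefore
\[
g(y)=\frac{1+\tanh(t/2)\tanh(v/2)}{4\cosh^2(v/2)}
=\frac{\cosh(y/2+3t/4)}{4\cosh(t/2)\cosh^3(y/2+t/4)} .
\]
In the second population it is $g(-y)$. Writing $\ell=\log\cosh$, the log likelihood ratio is
\[
\Lambda=\ell\bigl(\tfrac y2+\tfrac{3t}4\bigr)-3\ell\bigl(\tfrac y2+\tfrac t4\bigr)+3\ell\bigl(\tfrac y2-\tfrac t4\bigr)-\ell\bigl(\tfrac y2-\tfrac{3t}4\bigr).
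\]
This is a third difference of $\ell$ with step $t/2$. Since $|\ell'''|\le4/(3\sqrt3)$, we have $|\Lambda|\le b:=|t|^3/(6\sqrt3)$. In the first population $\EE[\exp(-\Lambda)\mid x]=1$, so Hoeffding's lemma gives $\EE[\Lambda\mid x]\le b^2/2=t^6/216$. Summing over control subjects proves the first claim.

For $t\sim N(0,0.18)$ and $n=500$, the bound is $500\cdot15\cdot0.18^3/216=0.2025$. Hence $\mathrm{TV}<0.32$, and every test errs with probability at least $0.34$ in one of the populations.

The maximum and minimum have means $\pm1$ and second moment $\pi^2/3$. Also $\EE[t\mid S=1]=\EE[t\tanh(t/2)]\in[0,0.09]$. It follows that $|\tau^1|\ge0.955$ and
\[
\EE[Y_C^2]=\pi^2/3+0.045-\EE[t\tanh(t/2)]<1.83^2.\qquad\qed
\]

\subsection{Proof for Lemma~\ref{lem:pade}}

Repeated integration by parts gives Hermite's remainder formula, valid for complex $t$:
\begin{equation}\label{eq:remainder}
E_k(t):=\exp(t)A_k(-t)-A_k(t)=\frac{(-1)^kt^{2k+1}}{(2k)!}\int_0^1y^k(1-y)^k\exp(ty)\,dy .
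\end{equation}
Since $\int_0^1y^k(1-y)^kdy=(2k)!\,\lambda_k$, for real $t$ we have $|E_k(t)|\le\lambda_k|t|^{2k+1}\max\{1,\exp(t)\}$. Now $e=p\exp(t)/\{q+p\exp(t)\}$, so
\[
r_h=\frac{pq\,E_k(t)}{q+p\exp(t)} .
\]
The lemma follows because $pq\max\{1,\exp(t)\}\le q+p\exp(t)$. \qed

\subsection{Lower Bounds in Propositions~\ref{prop:free} and~\ref{prop:normal}}\label{app:lower}

Fix any score that satisfies Assumption~\ref{ass:e}. Then $p$ and $\bar e$ are bounded away from 0 and 1. We first find a pair $h\in\Pi_k^2$, with coefficients bounded by $C$, such that for $s=0,1$,
\begin{equation}\label{eq:pair}
|\EE[h_s\mid S=s]|\ge c,\qquad \rho\,\|r_h\|_2\le Cn^{-1/2},\qquad \rho\,\|h_s-h_s(0)\|\le CM .
\end{equation}
The Pad\'e pair of degree $k$ has constant terms $-p$ and $q$, and its other coefficients are at most $C\alpha$ in size. It therefore satisfies the first inequality whenever $\alpha$ is below some constant $\alpha_0>0$.

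If $\alpha<\alpha_0$ and $M>n^{-1/2}$, we use this pair. The second inequality follows from Lemma~\ref{lem:pade} and $\rho\le n^{-1/2}\alpha^{-2k-1}$, and the third follows from $\rho\le2M/\alpha$. Otherwise $\rho\le Cn^{-1/2}/\alpha$, and the constant pair $(-p,q)$ satisfies \eqref{eq:pair}, by Lemma~\ref{lem:pade} with $k=0$.

Write $\Delta_h=h_1-h_0$, so that $h_S=r_h+\Delta_h(S-e)$. Let $\epsilon$ be a standard normal variable independent of everything else.

\paragraph{Proposition~\ref{prop:free}.}
Let $S'$ be a copy of $S$ that is independent of $S$ given $x$. Define two populations by
\begin{equation}\label{eq:twoPop}
P_0:\ Y_C=\delta\Delta_h(S'-e)+\epsilon/2,\qquad P_1:\ Y_C=\delta h_S+\epsilon/2,
\end{equation}
with $Y_T=\delta\Delta_h(S'-e)+\epsilon/2$ in both. Under $P_0$ all four conditional means are zero, $Y_T=Y_C$, and $Y_C$ is independent of $S$ given $x$. Under $P_1$ we have $m_T^s=0$ and $m_C^s=\delta h_s$.

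Take $\delta=c_1\rho$ for a small constant $c_1$. Since $\|\epsilon/2\|_6<0.8$, the sixth moments are at most one. By \eqref{eq:pair}, both populations then belong to $\PP$, and their values of $\tau^s$ differ by at least $c\delta$.

The treatment arms have the same distribution. Given $x$, the distribution of $Y_C$ under $P_1$ is its distribution under $P_0$ shifted by $\delta r_h(x)$. Absorbing the shift into the normal summand shows that the conditional divergence is at most $2\delta^2r_h(x)^2$. For the whole dataset,
\begin{equation}\label{eq:kl}
\mathrm{KL}\le2n\delta^2\,\EE[r_h^2].
\end{equation}
By \eqref{eq:pair}, this is at most $1/4$ if $c_1$ is small, and then $\mathrm{TV}\le1/2$. Every estimator therefore errs by at least $c\delta/2$ with probability at least $1/4$ in one of the two populations, which gives $R(\PP)\ge c\rho$.

An interval with 95\% coverage under $P_1$ covers $\tau^s(P_1)$ with probability at least $0.45$ under $P_0$. So under $P_0$ it covers both values of $\tau^s$ with probability at least $0.4$, and its expected length is at least $0.4c\delta$. \qed

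\paragraph{Proposition~\ref{prop:normal}.}
We need a bound on the asymmetry of a normal mixture.

\begin{lemma}\label{lem:asym}
Let $S\sim\mathrm{Bernoulli}(e)$, and let $G_b$ be the distribution of $b(S-e)+\epsilon$. For all real $b$,
\[
H^2(G_b,G_{-b})\le8(1-2e)^2b^6.
\]
\end{lemma}

\begin{proof}
Suppose first that $|b|\le1$. Let $\mu_j=\EE(S-e)^j$, and let $\phi$ be the standard normal density. The two densities are
\[
g_\pm(y)=\phi(y)\,\EE\exp\{\pm b(S-e)y-b^2(S-e)^2/2\}=\phi(y)\sum_{j\ge0}\frac{\mu_j(\pm b)^j}{j!}\He_j(y).
\]
Jensen's inequality gives $g_\pm\ge\phi\exp(-1/8)\ge\phi/2$. Hence
\[
H^2\le\int\frac{(g_+-g_-)^2}{\phi}=4\sum_{j\text{ odd}}\frac{\mu_j^2b^{2j}}{j!}.
\]
Here $\mu_1=0$. For odd $j\ge3$, $|\mu_j|=e(1-e)|(1-e)^{j-1}-e^{j-1}|\le|1-2e|/4$, and the claim follows.

Now suppose that $|b|>1$. If $|1-2e|\ge1/2$, the claim follows from $H^2\le2$. Otherwise, observe that $G_b$ is the distribution of $bS$ plus an independent $N(-be,1)$ variable, while $G_{-b}$ is that of $b(1-S)$ plus an independent $N(-b(1-e),1)$ variable. Adding the divergences of the two summands gives
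\[
H^2\le\frac{(1-2e)^2}{e(1-e)}+\frac{b^2(1-2e)^2}{2}\le6(1-2e)^2b^6 .\qedhere
\]
\end{proof}

Define $P_\pm$ by $Y_C=\pm\delta h_S+\epsilon/2$ and $Y_T=\epsilon/2$, with $\delta=c_1\min\{\rho,(n\omega^2)^{-1/6}\}$. For small $c_1$, both populations belong to $\PP_N$, and their values of $\tau^s$ differ by at least $c\delta$.

Given $x$, the distribution of $2Y_C$ is $G_{\pm2\delta\Delta_h}$ shifted by $\pm2\delta r_h$. We combine Lemma~\ref{lem:asym} with the bound for shifts used in \eqref{eq:kl}, by the triangle inequality for $H$. Since $|1-2e|\le\omega(1+|x|)/2$, the whole dataset satisfies
\[
H^2\le Cn\,\EE\bigl[\delta^2r_h^2+\delta^6(1-2e)^2\Delta_h^6\bigr]\le C\bigl(n\delta^2\|r_h\|_2^2+n\omega^2\delta^6\bigr).
\]
This is at most $1/4$ for small $c_1$. As before, $R(\PP_U)\ge R(\PP_N)\ge c\delta$. \qed

\subsection{Upper Bounds in Propositions~\ref{prop:free} and~\ref{prop:normal}}\label{app:upper}

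Let $\Theta=\{(a,\beta):|a|+|\beta|\le B\}$ and $\eta=a+\beta'x$. On $K$, all scores with parameters in $\Theta$ are uniformly bounded away from 0 and 1. Jensen's inequality gives $\EE[(m_z^S)^6]\le1$. Since all norms on $\Pi_k$ are equivalent, it follows that $\|m_z^s\|\le C_0$ for a constant $C_0$. In particular $|\tau^s|\le C$, so the estimator zero has risk at most $C$.

The first lemma is a converse to Lemma~\ref{lem:pade}.

\begin{lemma}\label{lem:stable}
For all $(a,\beta)\in\Theta$ and $h\in\Pi_k^2$,
\[
\text{(i)}\quad\|r_h\|^2\le C\int_Kr_h^2\,dx,\qquad\qquad
\text{(ii)}\quad|\beta|^{2k+1}\bigl(\|h_0\|+\|h_1\|\bigr)\le C\|r_h\|.
\]
\end{lemma}

\begin{proof}
Let $D$ denote differentiation in one variable. For $|b|\le B$, every solution of $D^{k+1}(D-b)^{k+1}y=0$ satisfies
\begin{equation}\label{eq:ode}
\max_{0\le l\le2k+1}\ \sup_{[-1,1]}|D^ly|^2\le C\int_{-1}^1y^2 .
\end{equation}
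Indeed, both sides are continuous in $b$ and in the vector of initial values at zero, and both are homogeneous of degree two in that vector. The right side is positive when the vector has norm one, so \eqref{eq:ode} follows by compactness.

Put $f=\{1+\exp(\eta)\}r_h=h_0+\exp(\eta)h_1$. Along any line parallel to the $j$th axis, $f$ solves this differential equation with $b=\beta_j$. Applying \eqref{eq:ode} in each coordinate in turn gives $\|f\|^2\le C\int_Kf^2$, which proves (i).

For (ii), suppose that $\beta\ne0$. Choose $j$ with $|\beta_j|\ge|\beta|/\sqrt d$, and let $D=\partial/\partial x_j$. The polynomial
\[
g=(D+\beta_j)^{k+1}h_1=\exp(-\eta)D^{k+1}f
\]
satisfies $\|g\|\le C\|f\|$, by \eqref{eq:ode}. Since $D^{k+1}=0$ on $\Pi_k$, we can invert this relation:
\[
h_1=\sum_{l=0}^k\binom{-k-1}{l}\beta_j^{-k-1-l}D^lg .
\]
Hence $\|h_1\|\le C|\beta|^{-2k-1}\|f\|$. The same bound follows for $h_0=f-\exp(\eta)h_1$.
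\end{proof}

\begin{lemma}\label{lem:regress}
Let $\mathcal V$ be a space of continuous functions on $K$, of dimension at most $C$, in which $\|v\|^2\le C\int_Kv^2$. Suppose that we observe $N$ independent copies of $(x,U)$, where $x\sim F$, $\EE[U^21_K(x)]\le C$, and $f(x)=\EE[U\mid x]$. For any constant $C_1$, there is an estimator $\hat f\in\mathcal V$ with $\|\hat f\|\le C_1$ such that
\[
\EE\|\hat f-f\|^2\le C'\bigl(N^{-1}+\|f-v\|^2\bigr)
\]
for every $v\in\mathcal V$ with $\|v\|\le C_1$. The constant $C'$ depends only on $C$, $C_1$, $c_0$ and $d$.
\end{lemma}

\begin{proof}
Let $\varphi$ be a vector of basis functions for $\mathcal V$ that are orthonormal for Lebesgue measure, extended by zero outside $K$. These functions are uniformly bounded. Let $G=\EE[\varphi\varphi']\succeq c_0I$ and $b=\EE[\varphi U]$. Their sample versions $\hat G$ and $\hat b$ have mean squared errors of order $1/N$.

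Let $\hat\nu$ minimize $|\hat G\nu-\hat b|$ subject to $\|\nu'\varphi\|\le C_1$, and put $\hat f=\hat\nu'\varphi$. If $v=\nu_0'\varphi$, then $|\hat G(\hat\nu-\nu_0)|\le2|\hat G\nu_0-\hat b|$. Both coefficient vectors are bounded, and $G\nu_0-b=\EE[\varphi(v-f)]$. Hence
\[
c_0|\hat\nu-\nu_0|\le|G(\hat\nu-\nu_0)|\le C'\bigl(|\hat G-G|+|\hat b-b|+\|f-v\|\bigr),
\]
which implies the result.
\end{proof}

We now construct the estimators. Split each arm into two parts of size at least $\lfloor n/2\rfloor$.

\paragraph{Step 1: the principal score.}
Let $\tilde x=(1,x')'1_K(x)$, and let $\vartheta_0=(a,\beta)$. Let $\Psi(\vartheta)$ be the average of $\tilde x\{S-e_\vartheta(x)\}$ over the first part of the treatment arm, and let $\hat J$ be the average of $\tilde x\tilde x'$ over the same subjects. Its mean $J$ is positive definite. Choose $\hat\vartheta\in\Theta$ to minimize $|\Psi|$, and write $v=\hat\vartheta-\vartheta_0$. The derivative of $\expit$ is bounded below on bounded sets, so
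\[
c\,v'\hat Jv\le v'\{\Psi(\vartheta_0)-\Psi(\hat\vartheta)\}\le2|v|\,|\Psi(\vartheta_0)| .
\]
Since $|v|\le2B$, this gives $|v|\le C(|\Psi(\vartheta_0)|+|\hat J-J|)$, and so $\EE|v|^2\le C/n$. Let $\hat e$ be the fitted score, and let $\hat r_h=(1-\hat e)h_0+\hat eh_1$.

\paragraph{Step 2: the observable regressions.}
Condition on $\hat e$. By Lemma~\ref{lem:stable}(i), Lemma~\ref{lem:regress} applies to $\mathcal V=\{\hat r_h:h\in\Pi_k^2\}$. We apply it to $SY_T$ and $(1-S)Y_T$ in the second part of the treatment arm, and to $Y_C$ in the first part of the control arm.

The three regression functions are $em_T^1$, $(1-e)m_T^0$ and $m_C$. Each has the form $r_h$ with $\|h_s\|\le C_0$, and so lies within $2C_0\|\hat e-e\|$ of $\hat r_h$. Dividing the first two estimates by $\hat e$ and $1-\hat e$, we obtain bounded estimates $\hat m_T^1$, $\hat m_T^0$ and $\hat m_C$ for which
\[
\varepsilon:=\|\hat e-e\|+\|\hat m_T^0-m_T^0\|+\|\hat m_T^1-m_T^1\|+\|\hat m_C-m_C\|
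\]
satisfies $\EE[\varepsilon^2]\le C/n$.

\paragraph{Step 3: conditional effects from means.}
The function $\hat\chi=(1-\hat e)\hat m_T^0+\hat e\hat m_T^1-\hat m_C$ is within $C\varepsilon$ of $r_\theta$, where $\theta=(\theta^0,\theta^1)$. For $j\in\{0,k\}$, let $\hat\theta$ minimize $\|\hat\chi-\hat r_h\|$ over $h\in\Pi_j^2$ with $\|h_0\|,\|h_1\|\le2C_0$.

For $j=k$, comparison with $h=\theta$ gives $\|r_{\hat\theta-\theta}\|\le C\varepsilon$. Lemma~\ref{lem:stable}(ii) then gives
\[
\|\hat\theta^s-\theta^s\|\le C\varepsilon/\alpha^{2k+1}.
\]
For $j=0$, comparison with the constant pair $h=\theta(0)$ gives $\|r_{\hat\theta-\theta(0)}\|\le C(\varepsilon+M)$. Lemma~\ref{lem:stable}(ii) with $k=0$ then gives
\[
\|\hat\theta^s-\theta^s\|\le C(\varepsilon+M)/\alpha .
\]

\paragraph{Step 4: conditional effects from third moments.}
This step is used only for $\PP_U$. Let $\Delta=m_C^1-m_C^0$ and $\psi=e(1-e)(1-2e)$, and let $\hat\psi$ be the fitted version of $\psi$. Constant variance and zero skewness imply that
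\[
\kappa(x):=\EE[(Y_C-m_C)^3\mid x]=\psi(x)\Delta(x)^3 .
\]
On $K$, $\psi$ equals $-\eta$ times a function bounded above and below by positive constants. The same holds for $\hat\psi$ and the fitted index. Equivalence of norms on $\Pi_{3k+1}$ then shows that Lemma~\ref{lem:regress} applies to the space $\{\hat\psi f:f\in\Pi_{3k}\}$.

We apply it to $U=(Y_C-\hat m_C)^31_K$ in the second part of the control arm, conditionally on the other data. Since $\mathrm{Var}(Y_C\mid x)$ is bounded on $K$, the regression of $U$ is within $C\varepsilon$ of $\kappa$, and hence of $\hat\psi\Delta^3$. We obtain $\hat\kappa$ with $\EE\|\hat\kappa-\kappa\|^2\le C/n$.

Let $\hat\Delta$ minimize $\|\hat\kappa-\hat\psi f^3\|$ over $f\in\Pi_k$ with $\|f\|\le2C_0$. Comparison with $f=\Delta$ gives
\[
\|\eta(\hat\Delta^3-\Delta^3)\|\le C(\|\hat\kappa-\kappa\|+\varepsilon).
\]
A product of nonzero polynomials is nonzero, so compactness gives $\|\eta f\|\ge c\|\eta\|\,\|f\|$ for all $\eta\in\Pi_1$ and $f\in\Pi_{3k}$. Moreover, $\|\eta\|\ge\omega/2$, and $|y-y'|^3\le4|y^3-y'^3|$ for real $y,y'$. Therefore
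\[
\EE\|\hat\Delta-\Delta\|^6\le C/(n\omega^2).
\]
Now $\theta^s=m_T^s-m_C-(s-e)\Delta$. We substitute our estimates on the right side, and let $\hat\theta^s$ be a nearest element of $\{f\in\Pi_k:\|f\|\le2C_0\}$ to the result. Since $\omega\le B$, we have $\EE\|\hat\theta^s-\theta^s\|^2\le C(n\omega^2)^{-1/3}$.

\paragraph{Step 5: averaging.}
Given any of these estimates $\hat\theta^s$, let $\hat\tau$ be its average over treated subjects with $S=s$, or zero if there are none. The averages of the monomials over these subjects have mean squared error at most $C/n$, because $\Pr(S=s)\ge c$ and $F$ has finite moments. The coefficients of $\hat\theta^s$ are bounded, so
\[
\EE(\hat\tau-\tau^s)^2\le C\,\EE\|\hat\theta^s-\theta^s\|^2+C/n .
\]
Each of the claimed rates is at least $cn^{-1/2}$. Choosing the estimator with the smallest bound completes both proofs. \qed

\subsection{Proof for Proposition~\ref{prop:constant}}

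Throughout this subsection, $u=\beta'x/\alpha$ is standard normal.

\paragraph{Part (a).}
We use two standard results \citep[Theorem 8.8 and \S25.5.2]{vdv}. First, if a model is differentiable in quadratic mean, so is the model for any function of the data, and its score is the conditional expectation of the original score. Second, in such a model with nonsingular information $I$, a regular estimator of a parameter with gradient $g$ has asymptotic variance at least $g'I^{-1}g$.

Consider the submodel that adds $\delta_1h_s$ to $m_C^s$ and the constant $\delta_2$ to $m_T^1$. If $S$ were always observed, this would be a normal linear model. At $\delta_1=0$, $S$ is independent of $Y_C$ given $x$, so the observed score for $\delta_1$ is $r_h(Y_C-m_C)/\sigma^2$. The information in one control and one treated subject is diagonal, with entries $\EE[r_h^2]/\sigma^2$ and $\bar e/\sigma^2$. The gradient of $\tau^1$ is $(-\EE[h_1\mid S=1],\,1)$. Maximizing over $h$ gives the lower bound.

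Now let $g(x)$ be the vector of monomials in $\Pi_k$. Put $X=((1-e)g',eg')'$ and $\nu=(0',\EE[g'\mid S=1])'$. The matrix $G=\EE[XX']$ is nonsingular by Lemma~\ref{lem:stable}, and $V_k=\nu'G^{-1}\nu$.

Since $m_C^0=m_C^1$, the control regression is correctly specified whatever score is substituted for $e$. The fitted score is consistent and independent of the control arm. The errors in the control coefficients, multiplied by $\sqrt n$, are therefore asymptotically $N(0,\sigma^2G^{-1})$ and asymptotically independent of the treatment arm.

Since $\theta^1$ is constant, the error of the interaction estimator is the average, over treated subjects with $S=1$, of
\[
(Y_T-m_T^1)-(\hat m_C^1-m_C^1).
\]
The two terms contribute $\sigma^2/\bar e$ and $\sigma^2\nu'G^{-1}\nu$ to the asymptotic variance.

\paragraph{Part (b).}
For the lower bound, we smooth the Pad\'e pair. Let
\[
h_0=-p\,\EE_\xi\bigl[A_k(\alpha u+i\alpha\xi)\bigr],\qquad
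h_1=q\,\EE_\xi\bigl[\exp(i\alpha\xi)A_k(-\alpha u-i\alpha\xi)\bigr].
\]
These are real polynomials of degree at most $k$, by the symmetry of $\xi$. As $\alpha\to0$, $\EE[h_1\mid S=1]\to q$. Also,
\[
r_h=\frac{pq\,\EE_\xi[E_k(\alpha u+i\alpha\xi)]}{q+p\exp(\alpha u)} .
\]
By \eqref{eq:remainder}, $r_h/\alpha^{2k+1}$ is dominated by $\lambda_k\EE_\xi|u+i\xi|^{2k+1}$ and converges to $(-1)^kpq\lambda_k\He_{2k+1}(u)$. Hence
\[
\liminf_{\alpha\to0}\ \alpha^{4k+2}V_k\ \ge\ \frac{1}{p^2\lambda_k^2(2k+1)!}=\binom{2k}{k}^2\frac{(2k+1)!}{p^2}.
\]

The upper bound follows from the next lemma, since the Cauchy--Schwarz inequality gives $V_k\le\EE[w^2]$.

\begin{lemma}\label{lem:weights}
Let $x\sim N(0,I_d)$ and $|\beta|=\alpha>0$. There is a function $w$, determined by $(a,\beta,k)$, such that $\EE[wr_h]=\EE[eh_1]/\EE[e]$ for all $h\in\Pi_k^2$. It has the following properties.
\begin{enumerate}
\item[(i)] As $\alpha\to0$ with $a$ and $k$ fixed, $\alpha^{4k+2}\EE[w^2]\to\binom{2k}{k}^2(2k+1)!/p^2$.
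\item[(ii)] $\|w\|_4\le C^{k+1}(k+1)^k$, where $C$ depends only on upper bounds for $|a|$, $\alpha$ and $1/\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
\Gamma(y)=\frac{\exp\{-\alpha^2(y-1/2)\}}{p\,\bar e}\ \EE\bigl[\expit\{a+\alpha u+\alpha^2(y-1)\}\bigr].
\]
Let $Q(y)=\sum_{j\le2k+1}Q_jy^j$ be $y^{k+1}$ times the Taylor polynomial of degree $k$ of $y^{-k-1}\Gamma(y)$ at $y=1$. Then $Q(y)=O(y^{k+1})$ at zero, and $Q(y)=\Gamma(y)+O((y-1)^{k+1})$ at one. Put
\[
w=\{q+p\exp(\alpha u)\}\sum_jQ_j\alpha^{-j}\He_j(u).
\]
As $\zeta\to0$,
\begin{align*}
\EE[w(1-e)\exp(\zeta u)]&=qQ(\zeta/\alpha)\exp(\zeta^2/2)=O(\zeta^{k+1}),\\
\EE[we\exp(\zeta u)]&=pQ(1+\zeta/\alpha)\exp\{(\alpha+\zeta)^2/2\}\\
&=\exp(\zeta^2/2)\,\EE[\expit(a+\alpha u+\alpha\zeta)]/\bar e+O(\zeta^{k+1})\\
&=\EE[e\exp(\zeta u)]/\bar e+O(\zeta^{k+1}).
\end{align*}
Comparing Taylor coefficients proves the identity when $h_0$ and $h_1$ are polynomials in $u$. The general case follows because $w$ and $e$ are functions of $u$, and $\EE[h_s\mid u]$ is a polynomial in $u$ of degree at most $k$.

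The function $\expit$ is analytic, with modulus at most one, where the imaginary part of its argument is at most one in size. So $\Gamma$ is analytic and bounded on the complex disk $|y-1|\le\min(1/2,\alpha^{-2})$.

As $\alpha\to0$, $\Gamma\to1/p$ uniformly on this disk. The coefficients of $Q$ therefore converge, and
\[
Q_{2k+1}\to\frac1p\binom{-k-1}{k}=\frac{(-1)^k}{p}\binom{2k}{k}.
\]
Thus $\alpha^{2k+1}w$ converges in $L^2$ to this constant times $\He_{2k+1}(u)$, which proves (i).

Cauchy's estimates on the same disk give $|Q_j|\le C^{k+1}$. Also,
\[
\|\He_j\|_8^8\le\EE|u+i\xi|^{8j}=2^{4j}(4j)!\le(8j)^{4j}.
\]
H\"older's inequality now gives (ii).
\end{proof}

\paragraph{Part (c).}
Regard $e=\expit(\alpha u)$ as a function of $u$, and let $b=\EE[e']=\EE[ue]$, so that $0<b\le\alpha/4$. Take $h_1=1/2-bu$ and $h_0=-1/2-bu$. Then
\[
\EE[h_1\mid S=1]=1/2-2b^2\ge(1-\alpha^2/4)/2.
\]
The function $r_h=e-1/2-bu$ is odd and orthogonal to $u$. Gaussian integration by parts gives $\EE[e\,\He_j]=\EE[e^{(j)}]$, and $j!\ge6(j-3)!$ for $j\ge3$. Hence
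\[
\EE[r_h^2]=\sum_{j\ge3}\frac{(\EE[e^{(j)}])^2}{j!}\le\frac16\,\EE[(e''')^2]\le\frac{\alpha^6}{384},
\]
where the last step uses $|\expit'''|\le1/8$. Substituting into the definition of $V_1$ proves the claim. \qed

\subsection{Proof for Proposition~\ref{prop:degree}}

In this subsection, constants may depend on $d$, $\alpha$, $\omega$ and $B$, but not on $k$ or $n$.

\paragraph{Large degree.}
Fix a score that satisfies Assumption~\ref{ass:e}, and take the Pad\'e pair of degree $k$. The coefficient of $t^j/j!$ in $A_k$ lies in $[0,2^{-j}]$ and tends to $2^{-j}$ as $k\to\infty$. So $|A_k(t)|\le\exp(|t|/2)$ and $A_k(t)\to\exp(t/2)$.

It follows that the populations \eqref{eq:twoPop} belong to $\PP$ for a fixed $\delta>0$ that does not depend on $k$. By dominated convergence, the distance between their values of $\tau^s$ tends to a positive limit. By Lemma~\ref{lem:pade} and Stirling's formula,
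\[
\EE[r_h^2]\le\lambda_k^2\,\alpha^{4k+2}\,(4k+1)!!=\exp\{-2k\log k+O(k)\}.
\]
If $k\ge(1+\gamma)k_n^*$, this is at most $n^{-1-\gamma+o(1)}$. The divergence in \eqref{eq:kl} then tends to zero, so the risk stays bounded away from zero.

\paragraph{Small degree.}
By relabeling the strata, we may take $s=1$. Estimate the score as in Step 1 of Section~\ref{app:upper}, which does not involve $k$. Then $\|\hat e-e\|_4=O_p(n^{-1/2})$, and $|\hat\beta|\ge\alpha/4$ with probability tending to one. On that event, let $\hat w$ be the function in Lemma~\ref{lem:weights} for the fitted score, and otherwise let $\hat w=0$. Let $\hat\mu$ be the average of $\hat w(x)Y_C$ over the control arm.

H\"older's inequality gives
\[
\EE[(m_C^1)^2]\le\bigl(\EE[e(m_C^1)^6]\bigr)^{1/3}\bigl(\EE[e^{-1/2}]\bigr)^{2/3}\le C,
\]
and the same argument bounds $\EE[(m_C^0)^2]$. Condition on the treatment arm, and suppose that $|\hat\beta|\ge\alpha/4$. By Lemma~\ref{lem:weights}, the mean of $\hat\mu$ is
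\[
\frac{\EE[\hat em_C^1]}{\EE[\hat e]}+\EE\bigl[\hat w(e-\hat e)(m_C^1-m_C^0)\bigr].
\]
This differs from $\EE[Y_C\mid S=1]$ by at most $C(1+\|\hat w\|_4)\|\hat e-e\|_4$. The variance of $\hat\mu$ is at most $\|\hat w\|_4^2\,\|Y_C\|_4^2/n$.

If $k\le(1-\gamma)k_n^*$, Lemma~\ref{lem:weights}(ii) gives $\|\hat w\|_4\le n^{(1-\gamma)/2+o(1)}$. So $\hat\mu$ is consistent for $\EE[Y_C\mid S=1]$, uniformly over $\PP$. Subtract it from the mean outcome of treated subjects with $S=1$, and truncate the result to a fixed interval that contains every possible value of $\tau^1$. Such an interval exists because $|\tau^1|\le2\bar e^{-1/2}$. The resulting estimator is bounded and uniformly consistent, so $R(\PP)\to0$. \qed

\end{document}
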